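# The anchored augmented Lagrangian method: constraint satisfaction at the optimal linear rate under a regularity condition

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a first-order method reduce the constraint violation below $\varepsilon_A$ while keeping the dual residual below $\varepsilon_\varphi$? We study this question for nonconvex problems with nonlinear equality constraints, Hölder-smooth data, and a Lipschitz objective that contains a generic convex term. The constraints satisfy a standard regularity condition, and all constants are uniform on the domain of the objective. Existing dimension-free bounds are polynomial in $1/\varepsilon_A$.

We give a linearized augmented Lagrangian method that converges *linearly* to an *exactly feasible* point with dual residual at most $\varepsilon_\varphi$. It needs no convexity of the smooth part, no second-order condition and no polyhedrality. After an initial cost that does not depend on $\varepsilon_A$, each digit of feasibility takes $O(1/\varepsilon_\varphi)$ iterations. A lower bound for randomized methods in high dimension shows that this rate is optimal up to an absolute constant. When the smooth part and the constraints are affine and feasibility is the stricter requirement, the total complexities match too.

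Finally, linear convergence is impossible in high dimension for methods that see only a convex Lipschitz function, such as a sharp penalty, through a subgradient oracle. Getting within distance $\delta$ of an $\varepsilon$-stationary point of such a function takes $\Theta(\varepsilon^{-2}\log^2(1/\delta))$ queries.

## 1 Introduction

This paper concerns the problem

$$
\min_{x\in\mathbb R^n}\ \varphi(x):=f(x)+g(x)\quad\text{s.t.}\quad A(x)=0. \tag{P}
$$

The function $f$ and the mapping $A:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. The function $g$ is proper, lower semicontinuous (lsc) and convex, and is accessed through its proximal mapping.

An approximate solution is judged by two residuals. The primal residual is the constraint violation, with tolerance $\varepsilon_A$. The dual residual measures stationarity of the Lagrangian, with tolerance $\varepsilon_\varphi$. Our aim is to determine the exchange rate between them.

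### 1.1 Background and motivation

**A trade-off between two tolerances.** Bodard et al. (2025) study an augmented Lagrangian method (ALM) with augmenting term $\|A(x)\|^{1+\nu}$, where $\nu\in(0,1]$. In their bounds, lower powers $\nu$ improve the exponent of $1/\varepsilon_A$ and worsen that of $1/\varepsilon_\varphi$. This raises two questions. Is such a trade-off a property of (P) itself? If so, how much feasibility does a given dual tolerance buy? We show that the trade-off is real, but exponentially more favorable than these bounds suggest. For large iteration budgets $T$, its form is

$$
\log(1/\varepsilon_A)\asymp \varepsilon_\varphi\,T .
$$

**Why restoring feasibility is not enough.** If $g=0$, one can first find an approximately stationary point and then correct its constraint violation. This fails for general $g$. The dual residual involves $\partial g(x)$, so an arbitrarily small step off a kink or a face can destroy stationarity. The method has to approach the feasible set and keep the right subgradients at the same time.

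**Sharp Lagrangians.** The limit $\nu=0$ gives the exact penalty $\varphi+Y\|A\|$. Under regularity, its approximately stationary points are exactly feasible. The difficulty is to converge quickly to one of them. We show that multiplier updates achieve a linear rate, whereas generic nonsmooth solvers do not.

### 1.2 Related work

For Lipschitz-smooth data and equal tolerances $\varepsilon$, inexact ALMs have complexity $\widetilde O(\varepsilon^{-4})$ (Sahin et al., 2019) and $\widetilde O(\varepsilon^{-3})$ (Li et al., 2021). Zuo et al. (2026) reduce the number of proximal steps to $\widetilde O(\varepsilon^{-5/2})$. They also give a cutting-plane variant whose cost grows with $m$. Drusvyatskiy and Paquette (2019) reach a point *near* an $\varepsilon$-stationary point of a composite function in $\widetilde O(\varepsilon^{-3})$ steps.

Separate tolerances are treated by Bodard et al. (2025) and, for $g=0$, by Goyens and Grapiglia (2026). Both obtain bounds polynomial in $1/\varepsilon_A$. The known linear rates of primal-dual methods rely on further structure, such as strong convexity (Chambolle and Pock, 2011) or partial smoothness and nondegeneracy (Liang et al., 2017).

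Our method combines known ingredients:

- the two multiplier steps of Chen and Teboulle (1994);
- increasing dual and decreasing primal step sizes, as in Chambolle and Pock (2011);
- quadratic terms centered at past iterates, as in McMahan (2011) and in the recursive regularization of Allen-Zhu (2018), Davis and Drusvyatskiy (2018), and Lan et al. (2023).

Recursive regularization bounds the bias caused by these terms stage by stage, so the bias grows with the number of digits requested. The new step is Lemma 2. With suitable weights, the *total* bias appears as a single square in the energy inequality and stays bounded forever. Restarts are counted with the Moreau envelope, as in Davis and Drusvyatskiy (2019).

Our lower bounds use randomly rotated chains (Woodworth and Srebro, 2016; Carmon et al., 2020). The first resembles the $\Omega(\kappa\log(1/\delta))$ bound for linear systems with condition number $\kappa$ (Dereziński et al., 2026). The second uses a new chain, together with the radial modification of Diakonikolas and Guzmán (2020). The closest results to it concern Goldstein stationarity of convex Lipschitz functions. There, Kornowski and Shamir (2022) prove the bounds $\widetilde O(\varepsilon^{-2}\delta^{-2/3})$ and $\Omega(\varepsilon^{-2}+\sqrt{\log(1/\delta)})$.

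### 1.3 Contributions

The first two results hold under Assumptions 1–3 below, where $q$ is the Hölder exponent of $\nabla f$ and $J_A$.

- **Linear convergence.** The anchored ALM converges linearly to a feasible point with dual residual at most $\varepsilon_\varphi$. It finds an $(\varepsilon_\varphi,\varepsilon_A)$-stationary point in
$$O\big(\varepsilon_\varphi^{-2-1/q}+\varepsilon_\varphi^{-1}\log(1/\varepsilon_A)\big)$$
iterations (Theorem 1). For $q=1$, a budget of $O(\varepsilon^{-3})$ thus gives dual residual $\varepsilon$ and constraint violation $\exp(-\varepsilon^{-2})$.
- **Optimality of the rate.** In high dimension, no randomized method improves the coefficient of $\log(1/\varepsilon_A)$ by more than an absolute constant (Theorem 3 and Corollary 1). For affine $f$ and $A$, the entire complexity is determined whenever feasibility is the stricter requirement (Theorems 2 and 3).
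- **The black-box limit.** For convex Lipschitz functions given by a subgradient oracle, the dimension-free complexity of near-stationarity is $\Theta(\varepsilon^{-2}\log^2(1/\delta))$ (Theorem 4).

We do not claim that the initial cost $\varepsilon_\varphi^{-2-1/q}$ is optimal. For $q=1$ and equal tolerances, the bound of Zuo et al. (2026) is smaller.

### 1.4 Notation, definitions, and technical assumptions

Norms are Euclidean or spectral, and $\log_+=\max\{\log,0\}$. We write $\mathcal X=\operatorname{dom}g$, $N_{\mathcal X}$ for its normal cone, and $J_A$ for the Jacobian of $A$. An *oracle call* evaluates $f,\nabla f,A,J_A$ at one point and computes one proximal step of $g$, with any step size.

**Optimality conditions.** The dual residual of a pair $(x,y)$ is

$$
\operatorname{dres}(x,y):=\operatorname{dist}\big(-\nabla f(x)-J_A(x)^\top y,\ \partial g(x)\big).
$$

**Definition 1** (Bodard et al., 2025). A point $x$ is *$(\varepsilon_\varphi,\varepsilon_A)$-stationary* if $\|A(x)\|\le\varepsilon_A$ and $\operatorname{dres}(x,y)\le\varepsilon_\varphi$ for some $y$.

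An $(\varepsilon_\varphi,0)$-stationary point is therefore an exact KKT point of (P), once the objective is tilted by a linear function of norm at most $\varepsilon_\varphi$.

**Assumption 1** (smoothness). The function $\varphi$ is bounded below. On $\mathcal X$, the maps $\nabla f$ and $J_A$ are Hölder continuous of order $q\in(0,1]$ with constants $H_f$ and $H_A$, and $\|J_A\|\le M$.

**Assumption 2** (Lipschitz objective). On $\mathcal X$, we have $\|\nabla f\|\le G_f$ and $g$ is $G_g$-Lipschitz. We put $G:=G_f+G_g>0$.

**Assumption 3** (regularity). There is $R\in(0,M]$ such that

$$
\operatorname{dist}\big(-J_A(x)^\top A(x),\,N_{\mathcal X}(x)\big)\ge R\,\|A(x)\|\qquad\text{for all }x\in\mathcal X .
$$

If $\mathcal X$ is compact, these follow from the assumptions of Bodard et al. (2025). For unbounded $\mathcal X$ we need uniform constants, and we do not rely on their Lemma 2 on bounded iterates. Some uniformity is necessary: $f(x)=x^2$, $g=0$, $A(x)=e^x$ satisfies their local assumptions but has no feasible point.

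Throughout, we use

$$
Y:=\frac{2G}{R},\qquad \Lambda:=MY,\qquad H:=H_f+2YH_A,\qquad \Phi:=\varphi+Y\|A(\cdot)\| .
$$

*Table 1: Dimension-free complexity bounds under regularity conditions of the type of Assumption 3.*

| Reference | Setting | Oracle calls |
|---|---|---|
| Li et al. (2021) | $q=1$, equal tolerances | $\widetilde O(\varepsilon^{-3})$ |
| Zuo et al. (2026) | $q=1$, equal tolerances | $\widetilde O(\varepsilon^{-5/2})$ |
| Bodard et al. (2025, Thm. 2) | $\bar q=\min\{q,\nu\}$ | $\widetilde O\big(\max\{\varepsilon_\varphi^{-1},\varepsilon_A^{-\nu}\}^{(5+3\bar q)/(2\bar q)}\big)$ |
| Goyens and Grapiglia (2026) | smooth, $g=0$ | $\widetilde O(\varepsilon_\varphi^{-2}\varepsilon_A^{-1})$ |
| Theorem 1 | $q\in(0,1]$ | $O\big(\varepsilon_\varphi^{-2-1/q}+\varepsilon_\varphi^{-1}\log(1/\varepsilon_A)\big)$ |
| Theorem 3 | $\varepsilon_A\lesssim\varepsilon_\varphi$ | $\Omega\big(\varepsilon_\varphi^{-1}(1+\log(\varepsilon_\varphi/\varepsilon_A))\big)$ |

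## 2 The anchored augmented Lagrangian method

Every iterate leaves behind a quadratic term, its *anchor*, which stays in the objective. Given $L_0>0$ and $\gamma\in(0,\tfrac14]$, define

$$
\omega=1+\gamma,\quad L_k=\omega^kL_0,\quad \alpha_0=50\gamma L_0,\quad \alpha_{k+1}=2\gamma^2L_k,\quad \rho_k(x)=\sum_{j=0}^k\frac{\alpha_j}{2}\|x-x^j\|^2 . \tag{1}
$$

The total weight $\mu_k:=\sum_{j\le k}\alpha_j=48\gamma L_0+2\gamma L_k$ satisfies

$$
2\gamma L_k\le\mu_k\le50\gamma L_k . \tag{2}
$$

Let $\Pi_Y$ be the projection onto the ball $\{\|y\|\le Y\}$.

> **Algorithm 1** (anchored ALM)
>
> **Require:** $x^0\in\mathcal X$, $r>0$, $\gamma\in(0,\frac14]$. Set $y^0=0$, $L_0=\Lambda/r$ and $\beta_k=L_k/(2M^2)$.
>
> **For** $k=0,1,\dots$:
>
> 1. $\hat y^k=\Pi_Y\big(y^k+\beta_kA(x^k)\big)$.
> 2. $x^{k+1}=\arg\min_x\ \langle\nabla f(x^k)+J_A(x^k)^\top\hat y^k,x\rangle+g(x)+\rho_k(x)+\frac{L_k}2\|x-x^k\|^2$.
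> 3. $y^{k+1}=\Pi_Y\big(y^k+\beta_kA(x^{k+1})\big)$.

Up to a constant, $\rho_k$ is one quadratic centered at a running average of the iterates. Step 2 is therefore a single proximal step. When the projections are inactive, it linearizes the classical augmented Lagrangian, and step 3 is the classical multiplier update with the full step $\beta_k$.

### 2.1 Complexity analysis

Define

$$
\partial\Phi(x):=\big\{\nabla f(x)+\xi+J_A(x)^\top y\ :\ \xi\in\partial g(x),\ \|y\|\le Y,\ \langle y,A(x)\rangle=Y\|A(x)\|\big\}.
$$

The first lemma collects standard properties of the sharp penalty. All proofs for this section are in Appendix A.1.

**Lemma 1.** *Let Assumptions 1–3 hold.*

1. *If $w\in\partial\Phi(x)$ and $z\in\mathcal X$, then $\Phi(z)\ge\Phi(x)+\langle w,z-x\rangle-H\|z-x\|^{1+q}$.*
2. *If $\rho$ is a strongly convex quadratic, then $\Phi+\rho$ has a minimizer, and every minimizer $z$ satisfies $-\nabla\rho(z)\in\partial\Phi(z)$.*
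3. *If $w\in\partial\Phi(x)$ and $\|w\|<G$, then $A(x)=0$.*

Since $\mu_k$ grows geometrically, the anchors force the iterates to settle. The danger is that they settle at a point that is far from stationary. The next lemma, which is purely algebraic, controls this bias.

**Lemma 2** (anchoring inequality). *With the parameters (1), suppose that*

$$
v^k+\nabla\rho_k(x^{k+1})+L_k(x^{k+1}-x^k)=0\qquad(0\le k<K). \tag{3}
$$

*For any $z\in\mathbb R^n$, put $a_k=L_k\|x^k-z\|$, $s_k=L_k\|x^{k+1}-x^k\|$, and*

$$
E=\sum_{j=1}^K\alpha_j(x^j-z),\qquad w=-\nabla\rho_K(z)=\alpha_0(x^0-z)+E .
$$

*Then*

$$
a_K^2+\gamma\sum_{k=1}^Ka_k^2+\sum_{k<K}s_k^2+\frac{\|E\|^2}{2\gamma^2}\ \le\ a_0^2+\sum_{k<K}2L_k\langle w-v^k,x^{k+1}-z\rangle . \tag{4}
$$

We apply (4) to a minimizer $z$ of $\Phi+\rho_K$, which is known only in hindsight. Because $\beta_k$ is proportional to $L_k$, the multiplier terms on the right telescope. The resulting bound on the bias $E$ does not grow with $K$.

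**Lemma 3** (one run). *Let Assumptions 1–3 hold, and let $Hr^q\le q\gamma\Lambda/8$. For $K\ge0$, let $z^K$ minimize $\Phi+\rho_K$. Put $w^K=-\nabla\rho_K(z^K)\in\partial\Phi(z^K)$ and $S=\|z^0-x^0\|+r$. Then Algorithm 1 satisfies, for all $K\ge1$ and $k\ge0$:*

1. *$\|z^K-z^0\|\le S/7$ and $\|x^K-z^K\|\le3S\omega^{-K}$;*
2. *$\|w^K\|\le61\gamma\Lambda S/r$;*
3. *$\operatorname{dres}(x^{k+1},\hat y^k)\le212\gamma\Lambda S/r+2s_k$, where $\sum_{k=0}^\infty s_k^2\le11(\Lambda S/r)^2$.*

A run thus succeeds if $S=O(r)$. Otherwise its first $O(1/\gamma)$ iterations make a long, approximate proximal point step on $\Phi$. One test distinguishes the two cases.

> **Algorithm 2** (restarted anchored ALM)
>
> Run Algorithm 1 up to iteration $K_0=\lceil5/\gamma\rceil$. If $\|x^{K_0}-x^0\|>r$, start Algorithm 2 afresh from $x^{K_0}$. Otherwise, continue the current run and never restart again.

**Theorem 1** (linear convergence and total complexity). *Let Assumptions 1–3 hold with $H>0$, and let $0<\varepsilon_\varphi\le G$. Let $\Delta=\Phi(x^0)-\inf\varphi$ at the initial point. Run Algorithm 2 with*

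$$
\gamma=\frac{\varepsilon_\varphi}{2000\Lambda},\qquad r=\Big(\frac{q\gamma\Lambda}{8H}\Big)^{1/q}.
$$

*There are at most $250\Delta/(\varepsilon_\varphi r)$ restarts, and the last run has the following properties.*

1. *The iterates converge to an $(\varepsilon_\varphi,0)$-stationary point $x^\infty$, with $\|x^k-x^\infty\|\le12r\gamma^{-1}\omega^{-k}$.*
2. *For all $k\ge1$, $\|A(x^k)\|\le8Mr\,\omega^{-k}$.*
3. *We have $\operatorname{dres}(x^{k+1},\hat y^k)\le\varepsilon_\varphi$ for all but at most $621\Lambda^2/\varepsilon_\varphi^2$ indices $k$.*

*Consequently, for every $\varepsilon_A>0$, an $(\varepsilon_\varphi,\varepsilon_A)$-stationary point is found within*

$$
O\Big(\frac{\Lambda\Delta}{\varepsilon_\varphi^2\,r}+\frac{\Lambda^2}{\varepsilon_\varphi^2}\Big)+\frac{2500\,\Lambda}{\varepsilon_\varphi}\log_+\frac{8Mr}{\varepsilon_A}
$$

*oracle calls. The hidden constant is absolute.*

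The method does not use $\varepsilon_A$. Its stopping test is computable, because the bound in part 3 is proved for the subgradient of $g$ that step 2 supplies.

The initial cost has order $\varepsilon_\varphi^{-2-1/q}$, and $2+1/q<(5+3q)/(2q)$. Under Assumptions 1–3, Theorem 1 therefore improves both the primal and the dual complexity in Theorem 2 of Bodard et al. (2025), for every power $\nu$.

### 2.2 Improved complexity for affine data

When $f$ and $A$ are affine, as in conic programming and basis pursuit, no restart is needed. A short final phase also removes the term $\Lambda^2/\varepsilon_\varphi^2$.

**Theorem 2** (total complexity). *Let Assumptions 1–3 hold with $f$ and $A$ affine, and let (P) have a solution within distance $D$ of $x^0\in\mathbb R^n$. Let $0<\varepsilon_\varphi\le G$ and $\varepsilon_A>0$. Run Algorithm 1 with $r=D$ and $\gamma=\varepsilon_\varphi/(2000\Lambda)$, followed by $O(\Lambda/\varepsilon_\varphi)$ accelerated proximal-gradient steps on a quadratic penalty function. This finds an $(\varepsilon_\varphi,\varepsilon_A)$-stationary point within*

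$$
O\Big(\frac{\Lambda}{\varepsilon_\varphi}\Big(1+\log_+\frac{D\varepsilon_\varphi}{Y\varepsilon_A}\Big)\Big)
$$

*oracle calls. The hidden constant is absolute.*

## 3 Lower complexity bounds

### 3.1 Optimality of the linear rate

The next bound holds even if the algorithm knows $f$ and $A$ completely and may perform arbitrary computations between calls. All proofs for this section are in Appendix A.2.

**Theorem 3** (lower bound). *Let $G,D,R>0$ and $M\ge2R$. Let $0<\varepsilon_\varphi\le G/100$ and $0<\varepsilon_A\le D\varepsilon_\varphi/Y$, and let*

$$
T<\frac{\Lambda}{400\,\varepsilon_\varphi}\log\frac{50D\varepsilon_\varphi}{Y\varepsilon_A}.
$$

*In some sufficiently large dimension there are linear $f$ and $A$ with the following property. For every randomized algorithm making at most $T$ oracle calls, there is a closed convex set whose indicator $g$ satisfies:*

1. *Assumptions 1–3 hold, and (P) has a solution of norm at most $D$;*
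2. *the output of the algorithm is $(\varepsilon_\varphi,\varepsilon_A)$-stationary with probability at most $1/10$.*

In this range of parameters, Theorems 2 and 3 match up to an absolute constant. For the full nonconvex class, they have the following asymptotic counterpart.

**Corollary 1** (the trade-off). *Fix the constants in Assumptions 1–3, with $H>0$ and $M\ge2R$. Fix a bound $\Delta>0$ on the initial gap, and let $0<\varepsilon_\varphi\le G/100$. Let $T^\star(\varepsilon_A)$ be the least number of oracle calls with which some algorithm finds an $(\varepsilon_\varphi,\varepsilon_A)$-stationary point with probability at least $1/2$, on all such problems in all dimensions. Then*

$$
\frac{\Lambda}{400\,\varepsilon_\varphi}\le\liminf_{\varepsilon_A\to0}\frac{T^\star(\varepsilon_A)}{\log(1/\varepsilon_A)}\le\limsup_{\varepsilon_A\to0}\frac{T^\star(\varepsilon_A)}{\log(1/\varepsilon_A)}\le\frac{2500\,\Lambda}{\varepsilon_\varphi}.
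$$

One digit of feasibility therefore costs $\Theta\big(GM/(R\varepsilon_\varphi)\big)$ calls. Neither nonconvexity nor the Hölder exponent affects this price, and no choice of augmenting term lowers its order.

### 3.2 Sharp penalties as a black box

In the setting of Theorem 2, $\Phi$ is convex, and Algorithm 1 approaches its $\varepsilon$-stationary points at the rate $\exp(-c\,\varepsilon T)$. A solver that uses only convexity and Lipschitz continuity has the optimal rate $\exp(-\Theta(\varepsilon\sqrt T))$.

**Theorem 4** (black-box complexity). *Let $0<\varepsilon\le G/32$ and $0<\delta\le10^{-4}D$. Consider convex $G$-Lipschitz functions $F:\mathbb R^n\to\mathbb R$ with a minimizer of norm at most $D$. The task is to return a point within distance $\delta$ of some $z$ with $\operatorname{dist}(0,\partial F(z))\le\varepsilon$.*

1. *The iteration (3) with $v^k\in\partial F(x^k)$ and suitable $L_0,\gamma$ solves the task in $\lceil(520G/\varepsilon)^2\log^2(4D/\delta)\rceil$ steps.*
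2. *Every randomized algorithm that solves the task with probability at least $1/2$ in all dimensions needs at least $\frac{G^2}{2048\,\varepsilon^2}\log^2\frac{D}{2\delta}$ queries. This holds even if each query returns $F(x)$ and all of $\partial F(x)$.*

The same order holds for Goldstein stationarity when $\varepsilon\le G/64$ and $\delta\le10^{-4}D(\varepsilon/G)^2$. Here one asks for a point $x$ such that some convex combination $v$ of subgradients, taken within distance $\delta$ of $x$, has $\|v\|\le\varepsilon$. Part 1 gives the upper bound. Conversely, such an $x$ minimizes $F-\langle v,\cdot\rangle$ up to an error of $2G\delta$. By Ekeland's principle, it lies within $2G\delta/\varepsilon$ of a $2\varepsilon$-stationary point, so part 2 applies. In this range, this closes the gap left by Kornowski and Shamir (2022) for convex functions.

## 4 Conclusion

Under uniform smoothness, Lipschitz and regularity assumptions, a fixed dual tolerance buys linear convergence to exact feasibility. The optimal rate is proportional to that tolerance. The trade-off observed for the power augmented Lagrangian is thus intrinsic to (P), but it relates $\varepsilon_\varphi$ to the *logarithm* of $\varepsilon_A$.

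The method requires bounds on the problem constants. The numerical constants have not been optimized, and practical performance has not been tested.

## References

- Z. Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS*, 2018.
- A. Bodard, K. Oikonomidis, E. Laude, P. Patrinos. The inexact power augmented Lagrangian method for constrained nonconvex optimization. *TMLR*, 2025.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 2011.
- G. Chen, M. Teboulle. A proximal-based decomposition method for convex minimization problems. *Math. Program.*, 1994.
- D. Davis, D. Drusvyatskiy. Complexity of finding near-stationary points of convex functions stochastically. arXiv:1802.08556, 2018.
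- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *JMLR*, 2020.
- D. Drusvyatskiy, C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.*, 2019.
- F. Goyens, G. Grapiglia. Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints. arXiv:2601.02134, 2026.
- G. Kornowski, O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.
- G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139, 2023.
- J. Lee, C. Park, E. Ryu. A geometric structure of acceleration and its role in making gradients small fast. *NeurIPS*, 2021.
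- Z. Li, P.-Y. Chen, S. Liu, S. Lu, Y. Xu. Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. *AISTATS*, 2021.
- J. Liang, J. Fadili, G. Peyré. Local linear convergence analysis of primal-dual splitting methods. arXiv:1705.01926, 2017.
- H. B. McMahan. Follow-the-regularized-leader and mirror descent: equivalence theorems and L1 regularization. *AISTATS*, 2011.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- M. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. *NeurIPS*, 2019.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- S. Zuo, Q. Lin, W. Liu, Y. Xu. First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization. arXiv:2611.19887, 2026.

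## A Proofs

### A.1 Proofs of Section 2

#### Proof of Lemma 1

*Part 1.* Let $y$ be a multiplier representing $w$. Then $\Phi\ge f+g+\langle y,A\rangle$, with equality at $x$. The claim follows from convexity of $g$ and Hölder continuity of $\nabla f+J_A^\top y$ on $\mathcal X$.

*Part 2.* The function $\Phi+\rho$ is proper, lsc and coercive, so it has a minimizer $z$. The convex function

$$
\psi(x)=\langle\nabla f(z)+\nabla\rho(z),x-z\rangle+g(x)+Y\|A(z)+J_A(z)(x-z)\|
$$

satisfies $\psi(x)-\psi(z)\ge-o(\|x-z\|)$. By convexity, $z$ minimizes $\psi$. The convex sum and chain rules (Rockafellar, 1970, Theorems 23.8 and 23.9) give the claim.

*Part 3.* The function $\tilde g(x)=\inf_z\{g(z)+G_g\|x-z\|\}$ is finite, convex and $G_g$-Lipschitz, and it equals $g$ on $\mathcal X$. Hence $\partial g=\partial\tilde g+N_{\mathcal X}$.

Suppose $A(x)\ne0$. Then the multiplier is $y=YA(x)/\|A(x)\|$, and

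$$
\operatorname{dist}\big(-J_A(x)^\top y,N_{\mathcal X}(x)\big)\le G+\|w\|<2G=RY .
$$

Since $N_{\mathcal X}(x)$ is a cone, this contradicts Assumption 3. ∎

#### Proof of Lemma 2

Put $d_k=x^k-z$ and $E_k=\sum_{j=k+1}^K\alpha_jd_j$, so that $E_0=E$ and $E_K=0$. We have $\nabla\rho_k(x^{k+1})=\nabla\rho_k(z)+\mu_kd_{k+1}$ and $w+\nabla\rho_k(z)=E_k$. Thus (3) reads

$$
w-v^k=E_k+\mu_kd_{k+1}+L_k(d_{k+1}-d_k).
$$

Take the inner product with $2L_kd_{k+1}$. By the choice of $\alpha_{k+1}$, this vector equals $(E_k-E_{k+1})/\gamma^2$. The first term therefore contributes

$$
\frac{\langle E_k,E_k-E_{k+1}\rangle}{\gamma^2}\ge\frac{\|E_k\|^2-\|E_{k+1}\|^2}{2\gamma^2}.
$$

The other two terms contribute

$$
(L_k^2+2L_k\mu_k)\|d_{k+1}\|^2-a_k^2+s_k^2\ \ge\ (1+\gamma)a_{k+1}^2-a_k^2+s_k^2 .
$$

Here we used (2) and the inequality $1+4\gamma\ge(1+\gamma)^3$ for $\gamma\le\frac14$. Summing over $k<K$ gives (4). ∎

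#### Proof of Lemma 3

Fix $K\ge1$, and abbreviate $z=z^K$ and $w=w^K$. By Lemma 1, $w=\nabla f(z)+\xi+J_A(z)^\top y$ with $\xi\in\partial g(z)$, $\|y\|\le Y$ and $\langle y,A(z)\rangle=Y\|A(z)\|$. The optimality condition of step 2 is (3), with

$$
v^k=\nabla f(x^k)+\xi^{k+1}+J_A(x^k)^\top\hat y^k,\qquad \xi^{k+1}\in\partial g(x^{k+1}).
$$

We bound the right-hand side of (4).

*Step 1: linearization.* Put $\delta_k=\|x^k-z\|+\|x^{k+1}-z\|$. We have $A(x^{k+1})-A(z)=\bar J(x^{k+1}-z)$, where $\bar J$ is the average of $J_A$ over the segment $[z,x^{k+1}]$. Every point of this segment is within $\delta_k$ of both $x^k$ and $z$. Monotonicity of $\partial g$ and Assumption 1 give

$$
\langle w-v^k,x^{k+1}-z\rangle\le\langle y-\hat y^k,A(x^{k+1})-A(z)\rangle+H\delta_k^{1+q}.
$$

Since $\|\hat y^k\|\le Y$, we have $\langle y-\hat y^k,A(z)\rangle\ge0$. Hence

$$
\langle w-v^k,x^{k+1}-z\rangle\le\langle y-\hat y^k,A(x^{k+1})\rangle+H\delta_k^{1+q}. \tag{5}
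$$

*Step 2: the multipliers.* The projection inequalities for steps 3 and 1, and Young's inequality, give respectively

$$
\begin{aligned}
2\beta_k\langle A(x^{k+1}),y-y^{k+1}\rangle&\le\|y^k-y\|^2-\|y^{k+1}-y\|^2-\|y^{k+1}-y^k\|^2,\\
2\beta_k\langle A(x^k),y^{k+1}-\hat y^k\rangle&\le\|y^{k+1}-y^k\|^2-\|y^{k+1}-\hat y^k\|^2,\\
2\beta_k\langle A(x^{k+1})-A(x^k),y^{k+1}-\hat y^k\rangle&\le\beta_k^2M^2\|x^{k+1}-x^k\|^2+\|y^{k+1}-\hat y^k\|^2 .
\end{aligned}
$$

Add these, multiply by $2M^2=L_k/\beta_k$, and sum over $k$. As $y^0=0$, this yields

$$
\sum_{k<K}2L_k\langle y-\hat y^k,A(x^{k+1})\rangle\le2\Lambda^2+\frac12\sum_{k<K}s_k^2 . \tag{6}
$$

*Step 3: the Hölder errors.* We use $L_k\delta_k\le a_k+a_{k+1}$, the inequality $t^{1+q}\le1+t^2$, and $Hr^q\le q\gamma\Lambda/8$. They give

$$
2L_kH\delta_k^{1+q}=2Hr^q\Lambda\,\omega^{-qk}\Big(\frac{L_k\delta_k}{\Lambda}\Big)^{1+q}\le\frac{q\gamma}4\,\omega^{-qk}\big(\Lambda^2+2a_k^2+2a_{k+1}^2\big).
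$$

By concavity of $t^q$, we have $1-\omega^{-q}\ge q(1-\omega^{-1})\ge4q\gamma/5$. Therefore

$$
\sum_{k<K}2L_kH\delta_k^{1+q}\le\frac5{16}\Lambda^2+\frac\gamma2a_0^2+\gamma\sum_{k=1}^Ka_k^2 . \tag{7}
$$

Put $S_K=\|x^0-z\|+r$, so that $a_0+\Lambda=L_0S_K$. Inserting (5)–(7) into (4) gives

$$
a_K^2+\frac12\sum_{k<K}s_k^2+\frac{\|E\|^2}{2\gamma^2}\le\frac98a_0^2+\frac{37}{16}\Lambda^2\le4L_0^2S_K^2 . \tag{8}
$$

In particular, $\|E\|\le3\gamma L_0S_K$.

*Step 4: locating $z$.* For every $t\ge0$,

$$
Ht^q\le Hr^q(1+t/r)\le\tfrac18\gamma L_0(r+t). \tag{9}
$$

Now let $t=\|z^0-z\|$. Lemma 1 and the minimality of $z^0$ give

$$
\Phi(z^0)\ge\Phi(z)+\langle\alpha_0(x^0-z)+E,\,z^0-z\rangle-Ht^{1+q},
$$

$$
\Phi(z^0)+\tfrac{\alpha_0}2\|z^0-x^0\|^2\le\Phi(z)+\tfrac{\alpha_0}2\|z-x^0\|^2 .
$$

Together they imply $\frac{\alpha_0}2t^2\le\|E\|t+Ht^{1+q}$. Using (9) and $S_K\le S+t$, we obtain

$$
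25\gamma L_0t\le\tfrac{25}8\gamma L_0(S+t).
$$

Thus $t\le S/7$ and $S_K\le8S/7$.

Inequality (8) now gives $\|x^K-z\|\le3S\omega^{-K}$ and $\sum_{k<K}s_k^2\le11L_0^2S^2$. Moreover,

$$
\|w\|\le\alpha_0S_K+\|E\|\le53\gamma L_0S_K\le61\gamma L_0S .
$$

Since $K$ is arbitrary and $L_0=\Lambda/r$, only the bound on the dual residual remains.

*Step 5: the dual residual.* Take $K=k+1$. Then

$$
\nabla\rho_k(x^K)=\nabla\rho_K(x^K)=-w^K+\mu_K(x^K-z^K).
$$

By (2) and Step 4, this vector has norm at most $211\gamma L_0S$. Hence (3) gives $\|v^k\|\le211\gamma L_0S+s_k$.

The vector $\nabla f(x^{k+1})+\xi^{k+1}+J_A(x^{k+1})^\top\hat y^k$ differs from $v^k$ by at most $H\|x^{k+1}-x^k\|^q$. By (9), this difference is at most $\gamma L_0S+s_k$. ∎

#### Proof of Theorem 1

We have $\Lambda\ge2G$, so $\gamma\le\frac14$ and Lemma 3 applies to every run. Also $\log\omega\ge4\gamma/5$, so $\omega^{K_0}\ge e^4>54$. In any run, put $d=\|z^0-x^0\|$. Lemma 3 gives

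$$
\|x^{K_0}-z^0\|\le\Big(\frac17+\frac3{54}\Big)S\le\frac{d+r}5 . \tag{10}
$$

*Runs that restart.* If $\|x^{K_0}-x^0\|>r$, then (10) implies $d>2r/3$, and hence $\|x^{K_0}-z^0\|\le d/2$. Consider the envelope

$$
V(x)=\min_z\Big\{\Phi(z)+\frac{\alpha_0}2\|z-x\|^2\Big\},
$$

which is the same function in all runs. Testing with $z^0$ gives

$$
V(x^{K_0})\le V(x^0)-\frac{\alpha_0}2\Big(d^2-\frac{d^2}4\Big)\le V(x^0)-\frac{\alpha_0r^2}6\le V(x^0)-\frac{\varepsilon_\varphi r}{250}.
$$

Since $\inf\varphi\le V\le\Phi$, there are at most $250\Delta/(\varepsilon_\varphi r)$ restarts.

*The last run.* Here $\|x^{K_0}-x^0\|\le r$, so (10) implies $d\le3r/2$ and $S\le5r/2$. Lemma 3 gives

$$
\|w^K\|\le153\gamma\Lambda<\varepsilon_\varphi\le G,\qquad\|x^K-z^K\|\le8r\omega^{-K},\qquad\sum_ks_k^2\le69\Lambda^2 .
$$

By Lemma 1, $A(z^K)=0$. This proves part 2.

Next, $\|x^{k+1}-x^k\|=s_k/L_k\le9r\omega^{-k}$. Summing the tail shows that $x^k$ converges at the stated rate, and $z^K$ has the same limit $x^\infty$. The vectors $w^K$ and their multipliers are bounded. Passing to a subsequence and using that $\partial g$ has a closed graph shows that $x^\infty$ is $(\varepsilon_\varphi,0)$-stationary. This proves part 1.

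Finally,

$$
\operatorname{dres}(x^{k+1},\hat y^k)\le530\gamma\Lambda+2s_k\le\varepsilon_\varphi/3+2s_k .
$$

At most $621\Lambda^2/\varepsilon_\varphi^2$ indices have $s_k>\varepsilon_\varphi/3$, which proves part 3. The total count follows from $K_0=O(\Lambda/\varepsilon_\varphi)$ and $1/\log\omega\le2500\Lambda/\varepsilon_\varphi$. ∎

#### Proof of Theorem 2

We may take $H=0$. The bounds on $\nabla f$ and $J_A$ then hold on all of $\mathbb R^n$, so the proof of Lemma 3 does not need $x^0\in\mathcal X$.

*First phase.* Let $x^\star$ be a solution of (P) within distance $D$ of $x^0$. We claim that it minimizes the convex function $\Phi$. For $\tau>0$, let $z_\tau$ minimize $\Phi+\frac\tau2\|\cdot-x^\star\|^2$. For small $\tau$,

$$
\tau\|z_\tau-x^\star\|\le\sqrt{2\tau(\Phi(x^\star)-\inf\Phi)}<G .
$$

So $z_\tau$ is feasible by Lemma 1. Thus $\Phi(z_\tau)\ge\Phi(x^\star)$, which forces $z_\tau=x^\star$ and $0\in\partial\Phi(x^\star)$. This proves the claim.

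It follows that $\|z^0-x^0\|\le D$, so $S\le2D$. Put $\epsilon=\varepsilon_\varphi/16$ and $\delta=Y\varepsilon_A/\varepsilon_\varphi$. Let $K\ge1$ be the first index with $6D\omega^{-K}\le\delta$, and write $\bar x=x^K$ and $z=z^K$. Lemmas 3 and 1 give

$$
\|\bar x-z\|\le\delta,\qquad A(z)=0,\qquad\|\xi+J_A^\top y\|\le122\gamma\Lambda\le\epsilon
$$

for some $\xi\in\partial\varphi(z)$ and $\|y\|\le Y$.

*Second phase.* Define

$$
Q(x)=\varphi(x)+\frac\beta2\|A(x)\|^2+\frac\mu2\|x-\bar x\|^2,\qquad\mu=\frac\epsilon\delta,\quad\beta=\frac{Y^2}{\epsilon\delta}.
$$

Suppose $\operatorname{dist}(0,\partial Q(x))\le\epsilon$. Monotonicity of $\partial\varphi$ between $x$ and $z$ gives

$$
\mu\|x-z\|^2+\beta\|A(x)\|^2\le3\epsilon\|x-z\|+Y\|A(x)\| .
$$

By Cauchy–Schwarz, the left-hand side is at most $9\epsilon^2/\mu+Y^2/\beta=10\epsilon\delta$. Consequently,

$$
\|x-\bar x\|\le5\delta,\qquad\|A(x)\|\le4\epsilon\delta/Y\le\varepsilon_A,\qquad\operatorname{dres}(x,\beta A(x))\le6\epsilon\le\varepsilon_\varphi .
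$$

So every such $x$ is $(\varepsilon_\varphi,\varepsilon_A)$-stationary. The same estimate shows that the minimizer $x_Q$ of $Q$ is within $5\delta$ of $\bar x$.

To find such an $x$, we use the following result of Lee et al. (2021). Let $Q$ be the sum of a convex $L$-smooth function and a proper lsc convex function, with minimizer $x_Q$. Then $N$ steps of FISTA from $\bar x$, followed by $N$ steps of FISTA-G and a proximal-gradient step, return a point $x$ with

$$
\operatorname{dist}(0,\partial Q(x))\le CL\|\bar x-x_Q\|/N^2,
$$

where $C$ is absolute. Here $L=\beta M^2+\mu\le2\Lambda^2/(\epsilon\delta)$, so $N=O(\Lambda/\varepsilon_\varphi)$ suffices. Adding $K$ gives the stated bound. ∎

### A.2 Proofs of Section 3

Let $u_1,\dots,u_N$ be a uniformly random orthonormal family in $\mathbb R^d$, independent of the algorithm's random seed. Write $U_t=\operatorname{span}(u_1,\dots,u_t)$. For $p\in\mathbb R^d$, write $p_j=\langle u_j,p\rangle$.

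**Lemma 4.** *Consider at most $3N$ random vectors. Suppose each vector $p$ is a measurable function of the seed and $u_1,\dots,u_t$, for a fixed index $t$ attached to that vector. Let $\zeta>0$ and $d\ge N+30N^2/\zeta^2$. With probability at least $9/10$, all these vectors satisfy*

$$
|p_j|\le\zeta\operatorname{dist}(p,U_t)\qquad\text{for all }j>t .
$$

*Proof.* Conditionally on the seed and $u_1,\dots,u_t$, the vector $u_j$ is uniform on the unit sphere of $U_t^\perp$. So $p_j^2$ has conditional mean $\operatorname{dist}(p,U_t)^2/(d-t)$. Markov's inequality and a union bound give the claim. ∎

#### Proof of Theorem 3

*Step 1: the instance.* Put $N=T+1$ and

$$
\kappa=\frac M{2R},\quad\tau=\frac{8\varepsilon_\varphi}\Lambda,\quad\sigma=25\tau,\quad\varrho=1-\sigma,\quad a=D\sqrt{\sigma/2},\quad\eta=\frac{a\varrho^T}{2N}.
$$

Then $\kappa\ge1$, $\Lambda=4G\kappa$, $\tau\le1/50$ and $\sigma\le1/2$. For $1\le t\le N$, let $C_t$ be the set of $w=(p,p')\in\mathbb R^d\times\mathbb R^d$ with

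$$
\|w\|\le2D,\qquad p_1'\ge a,\qquad p_j'\ge\varrho\,p_{j-1}-\eta\quad(2\le j\le t).
$$

Let $C=C_N$. In the variable $x=(w,\theta)\in\mathbb R^{2d+1}$, define

$$
f(x)=G\theta,\qquad A(x)=\frac M{\sqrt2}(p-p'),\qquad\mathcal X=\{(w,\theta):\theta\ge\kappa\operatorname{dist}(w,C)\},
$$

and let $g$ be the indicator of $\mathcal X$.

Assumptions 1 and 2 clearly hold. For Assumption 3, let $A(x)\ne0$ and write $J_A^\top A(x)=M\|A(x)\|(e,0)$, where $e$ is a unit vector. The direction $(-e,\kappa)$ is feasible for $\mathcal X$ at every point, because the distance function is $1$-Lipschitz. Taking inner products with this direction gives

$$
\operatorname{dist}\big(-J_A^\top A(x),N_{\mathcal X}(x)\big)\ge\frac{M\|A(x)\|}{\sqrt{1+\kappa^2}}\ge R\|A(x)\| .
$$

Let $w^\star$ have both halves equal to $\sum_ja\varrho^{j-1}u_j$. Then $\|w^\star\|^2\le2a^2/\sigma=D^2$ and $w^\star\in C$. So $(w^\star,0)$ solves (P).

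*Step 2: stationary points have $w\in C$.* Let $(w,\theta)$ be $(\varepsilon_\varphi,\varepsilon_A)$-stationary, and suppose that $w\notin C$. Let $\bar w$ be the projection of $w$ onto $C$, and put $e=(w-\bar w)/\|w-\bar w\|$. Let $\Pi$ be the orthogonal projection onto the diagonal $\{p=p'\}$.

Every normal to $\mathcal X$ at $(w,\theta)$ has the form $s(\kappa e,-1)$ with $s\ge0$. For the normal that certifies stationarity, the last coordinate of the dual residual forces $s\ge G/2$. Applying $\Pi$ to the other coordinates removes the multiplier term. This gives

$$
\|\Pi e\|\le\frac{2\varepsilon_\varphi}{G\kappa}=\tau .
$$

The set $C$ is the intersection of a polyhedron and a ball whose interior contains $w^\star$. Hence $e=e_0+\lambda\bar w$, where $e_0$ is normal to the polyhedron at $\bar w$, $\lambda\ge0$, and $\lambda=0$ unless $\|\bar w\|=2D$. It follows that

$$
2\lambda D^2\le\langle e,\bar w-w^\star\rangle\le\langle\Pi e,\bar w-w^\star\rangle+\langle e,(I-\Pi)w\rangle\le3\tau D+\frac{\varepsilon_A}M\le4\tau D .
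$$

The second inequality uses $\Pi w^\star=w^\star$ and $\langle(I-\Pi)e,\bar w-w\rangle\le0$. The third uses $\|(I-\Pi)w\|=\|A(x)\|/M$. We conclude that $\|\lambda\bar w\|\le4\tau$, and so

$$
\|\Pi e_0\|\le5\tau,\qquad\|e_0\|\ge0.9 .
$$

On the other hand, $e_0=\big(\varrho\sum_{j\ge2}c_ju_{j-1},\,-\sum_jc_ju_j\big)$ for some $c\in\mathbb R^N$. Therefore

$$
\|\Pi e_0\|\ge\frac{(1-\varrho)\|c\|}{\sqrt2}\ge\frac\sigma2\|e_0\|>11\tau .
$$

This is a contradiction, so $w\in C$.

*Step 3: each call reveals one direction.* The projection of $(\tilde w,\tilde\theta)$ onto $\mathcal X$ can be computed from the projection of $\tilde w$ onto $C$. Indeed, for each fixed $\theta\ge0$, the best $w$ lies on the segment between $\tilde w$ and that projection, at a known position. We may therefore let the oracle return projections onto $C$.

Consider an auxiliary run in which the $t$-th query $(\tilde p,\tilde p')$ is answered by its projection $(p,p')$ onto $C_t$. The query depends only on the seed and $u_1,\dots,u_{t-1}$. The answer depends in addition on $u_t$. Apply Lemma 4 with $\zeta=\eta/(4D)$ to all the vectors $\tilde p$ and $p'$, and to the second half of the output. Work on the event that it provides.

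The optimality condition of the projection gives $(1+\lambda)p\in\tilde p+U_{t-1}$ for some $\lambda\ge0$. Thus

$$
|p_j|\le\zeta\operatorname{dist}(p,U_{t-1})\le\eta/2\quad(j\ge t),\qquad|p_j'|\le\eta/2\quad(j>t).
$$

So $(p,p')$ satisfies all constraints of $C$, and it is also the projection onto $C$. By induction, the auxiliary run equals the true run.

*Step 4: the output.* On the same event, suppose the output $x=(p,p',\theta)$ is $(\varepsilon_\varphi,\varepsilon_A)$-stationary. By Step 2, $(p,p')\in C$, and Lemma 4 gives $p_N'\le\eta$. The constraints of $C$ imply

$$
p_j'\ge\varrho\,p_{j-1}'-|p_{j-1}-p_{j-1}'|-\eta .
$$

Iterating this inequality and applying Cauchy–Schwarz gives

$$
\eta\ge p_N'\ge a\varrho^T-\frac{\|p-p'\|}{\sqrt\sigma}-T\eta .
$$

Hence $\|p-p'\|\ge a\sqrt\sigma\varrho^T/2$. Since $\varrho\ge e^{-2\sigma}$,

$$
\|A(x)\|\ge\frac{MD\sigma}4\varrho^T\ge\frac{50D\varepsilon_\varphi}Y\exp\Big(-\frac{400\,\varepsilon_\varphi T}\Lambda\Big)>\varepsilon_A .
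$$

This is a contradiction. The success probability, averaged over $u_1,\dots,u_N$, is therefore at most $1/10$. The same bound holds for some fixed choice of these vectors. ∎

#### Proof of Corollary 1

The upper bound is Theorem 1. For the lower bound, use the instance above. It has $\operatorname{dist}(0,C)=a$. The starting point $x^0=(0,\kappa a)$ thus lies in $\mathcal X$, does not depend on the $u_j$, and has initial gap $G\kappa a$. Choose $D$ so that this gap equals $\Delta$. This choice does not depend on $\varepsilon_A$, so letting $\varepsilon_A\to0$ in Theorem 3 gives the claim. ∎

#### Proof of Theorem 4, part 1

Let $K$ be the stated number of steps. Take

$$
x^0=0,\qquad L_0=\frac{2G\sqrt K}D,\qquad\gamma=\frac\varepsilon{416\,G\sqrt K}.
$$

Let $z$ minimize $F+\rho_K$, so that $w=-\nabla\rho_K(z)\in\partial F(z)$. Monotonicity of $\partial F$ gives

$$
2L_k\langle w-v^k,x^{k+1}-z\rangle\le2L_k\langle w-v^k,x^{k+1}-x^k\rangle\le4Gs_k\le4G^2+s_k^2 .
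$$

With $S=\|z\|+D$, Lemma 2 yields

$$
a_K^2+\frac{\|E\|^2}{2\gamma^2}\le a_0^2+4KG^2\le L_0^2S^2 .
$$

Let $x^\star$ be a minimizer with $\|x^\star\|\le D$. From $\langle w,z-x^\star\rangle\ge0$ and $w=E-\alpha_0z$, we get

$$
\|z-x^\star\|\le D+\|E\|/\alpha_0\le D+S/35 .
$$

Hence $S\le4D$. It follows that $\|w\|\le52\gamma L_0S\le\varepsilon$ and

$$
\|x^K-z\|\le4D\omega^{-K}\le4D\exp\Big(-\frac{\varepsilon\sqrt K}{520\,G}\Big)\le\delta .\qquad∎
$$

#### Proof of Theorem 4, part 2

*Step 1: the chain.* Put $\epsilon=8\varepsilon/G\le\frac14$. Suppose first that the algorithm makes $T\ge2/\epsilon^2$ queries. Define

$$
N=2T,\qquad\sigma=\frac\epsilon{\sqrt N},\qquad P=\exp(-4\epsilon\sqrt N),\qquad\eta=\frac P{8N},\qquad D_0=\sigma^{-1/2}.
$$

Let $h(b)=\sigma b/(1-b)$ on $[0,1)$, and consider the closed convex set

$$
\mathcal K=\{(b,c):0\le b<1,\ c\ge b+h(b)\}.
$$

For $v=(b_j,c_j)_{j=1}^N\in\mathcal K^N$ and $x\in\mathbb R^d$, put $b_{N+1}=0$ and $x_0=1$, and define

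$$
\pi_j(v)=c_j-b_{j+1},\qquad\ell_v(x)=\sum_{j=1}^N\big[b_j(x_{j-1}-\eta)-c_j(x_j+\eta)\big].
$$

Then $\nabla\ell_v=-\sum_j\pi_j(v)u_j$.

Let $\mathcal V_0=\{v\in\mathcal K^N:\|\pi(v)\|\le2\epsilon\}$. Let $\mathcal V$ consist of all truncations of elements of $\mathcal V_0$, where a truncation sets the pairs with $j>t$ to zero for some $0\le t\le N$. Both sets are compact. Define

$$
\Psi=\max_{v\in\mathcal V}\ell_v,\qquad F=\max\{\Psi,\ 2\|\cdot\|-6D_0\}.
$$

Truncation at $t$ changes $\pi$ into $(\pi_1,\dots,\pi_{t-1},\pi_t+b_{t+1},0,\dots,0)$. So $\Psi$ has Lipschitz constant at most $1+2\epsilon\le\frac32$, and $F$ is convex and $2$-Lipschitz.

We have $\Psi\ge0$ because $0\in\mathcal V$. Since $c\ge(1+\sigma)b$ on $\mathcal K$, the function $\Psi$ vanishes at $x^\star=\sum_j(1+\sigma)^{-j}u_j$. As $\|x^\star\|\le D_0$, this point minimizes both $\Psi$ and $F$. Moreover, $\Psi(x)<2\|x\|-6D_0$ whenever $\|x\|>15D_0$.

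The rescaled function $\frac{GD}{2D_0}F(D_0\,\cdot/D)$ belongs to the class in the theorem. For $F$, the task becomes finding a point within $\delta D_0/D$ of some $z$ with $\operatorname{dist}(0,\partial F(z))\le\epsilon/4$. Fix any such $z$, and note that $\|z\|\le15D_0$.

*Step 2: $z$ is $\epsilon$-stationary for $\Psi$.* A subgradient of $F$ at $z$ with norm at most $\epsilon/4$ has the form $(1-\lambda)\xi+2\lambda z/\|z\|$. Here $\xi\in\partial\Psi(z)$ and $\lambda\in[0,1]$, and the second term is absent unless $\|z\|\ge3D_0$.

In that case, $\langle\xi,z-x^\star\rangle\ge0$ gives

$$
2\lambda(\|z\|-D_0)\le\tfrac\epsilon4(\|z\|+D_0),
$$

so $\lambda\le\epsilon/4$. In all cases, $\|\xi\|\le\frac{3\epsilon/4}{1-\epsilon/4}\le\epsilon$.

*Step 3: all coordinates of $z$ are at least $3P/4$.* The vector $\xi$ is a convex combination of gradients of active pieces. Since $\ell_v$ is linear in $v$, there is $v\in\mathcal K^N$ with $\ell_v(z)=\Psi(z)$ and $\|\pi(v)\|\le\epsilon$.

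This $v$ maximizes the linear function $v'\mapsto\ell_{v'}(z)$ over $\mathcal V_0$, and the norm constraint is inactive at $v$. It is therefore a maximizer over all of $\mathcal K^N$. Increase $b_j$ slightly while keeping $c_j-b_j-h(b_j)$ fixed. Optimality gives

$$
z_{j-1}-\eta\le\big(1+h'(b_j)\big)(z_j+\eta).
$$

By induction from $z_0=1$,

$$
z_j\ge\exp\Big(-\sum_{i=1}^Nh'(b_i)\Big)-2N\eta\qquad(1\le j\le N). \tag{11}
$$

To bound the sum, put $h_j=h(b_j)\ge0$. We have $\pi_j\ge h_j+b_j-b_{j+1}$. Since $h$ is increasing,

$$
\sum_jh_j(b_j-b_{j+1})\ge\sum_j\int_{b_{j+1}}^{b_j}h=\int_0^{b_1}h\ge0 .
$$

Thus $\sum_jh_j^2\le\sum_jh_j\pi_j$, which implies $\sum_jh_j^2\le\epsilon^2$. The function $h$ satisfies $h'=(\sigma+h)^2/\sigma$, so

$$
\sum_jh'(b_j)\le\frac{(\sigma\sqrt N+\epsilon)^2}\sigma=4\epsilon\sqrt N .
$$

Now (11) gives $z_j\ge3P/4$ for every $j$.

*Step 4: each query reveals one direction.* Define $F_t$ like $F$, but using only those $v\in\mathcal V$ that vanish beyond index $t$. It depends only on $u_1,\dots,u_t$. Consider an auxiliary run whose $t$-th query is answered using $F_t$. Apply Lemma 4 with $\zeta=\eta/(17D_0)$ to its queries and its output, and work on the resulting event.

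Let $x$ be the $t$-th query. If $\|x\|>15D_0$, both $F$ and $F_t$ equal the radial term near $x$. Otherwise, $|x_j|<\eta$ for all $j\ge t$. Near $x$, every term of $\ell_v$ with $j>t$ is then nonpositive, so truncating at $t$ cannot decrease $\ell_v$. In both cases $F=F_t$ near $x$. Hence the auxiliary run equals the true run.

*Step 5: the output.* With positive probability, this event occurs and the algorithm succeeds. Its output $\hat x$ then has norm at most $16D_0$, so $|\hat x_j|\le\eta\le P/4$ for all $j>T$. Step 3 gives $\|\hat x-z\|\ge\sqrt T\,P/2$. Since $\sigma T=\epsilon\sqrt{T/2}\ge1$, we obtain

$$
\frac\delta D\ge\frac{\sqrt{\sigma T}}2P\ge\frac12\exp\big(-4\epsilon\sqrt{2T}\big).
$$

Solving for $T$ gives the stated bound.

Finally, an algorithm with fewer than $2/\epsilon^2$ queries could be padded to $T=\lceil2/\epsilon^2\rceil$ queries. The last inequality would then give $\delta/D\ge\frac12e^{-8.2}>10^{-4}$, which the hypothesis excludes. ∎
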